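# The Computational Complexity of Selective Conformal Prediction: Satisfiability, One-Way Functions, and Zero Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective conformal prediction seeks coverage conditional on the decisions of a data-driven selection rule. The PEMI method of Zheng and Jin (2026) achieves this for every online rule, even conditionally on the whole decision history. Its full version enumerates all orderings of the data, and its Monte Carlo version returns the whole label space when few orderings reproduce the decisions. We determine when a polynomial-time method can do as well as full PEMI for all covariate-dependent rules.

The answer consists of three equivalences. An exactly valid method can match PEMI after *every* selection event if and only if NP ⊆ BPP. It can match PEMI after *typical* histories if and only if auxiliary-input one-way functions do not exist. If validity is only required *approximately*, a method can match the loss of PEMI at large effective sample sizes if and only if SZK ⊆ BPP. All lower bounds hold for i.i.d. data and apply to methods that need not use permutations. The upper bounds come from two procedures. One turns any solver, however unreliable, into an exactly valid method. The other replaces the $t!$ orderings by one $t\times t$ matrix.

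## 1 Introduction

A conformal prediction set covers a new label with prescribed probability under exchangeability (Vovk et al., 2005). Often a set is requested only for units that pass a screen, such as compounds with a high predicted affinity. In an online screen, the criterion also changes as data arrive. Coverage should then hold given the decisions that were made.

Formally, let $Z_i=(X_i,Y_i)$, and let $V_i=v(X_i,Y_i)\in[0,1]$ be a fixed conformity score. A *covariate-dependent rule* makes decisions $S_i=\mathcal S_i(X_1,\dots,X_i)\in\{0,1\}$. Its *history* at time $t$ is $H=(S_1,\dots,S_t)$. When $S_t=1$, a method returns a threshold $\hat q\in[0,1]$ and reports $\{y:v(X_t,y)\le \hat q\}$. The value $\hat q=1$ gives the whole label space, and we call it *vacuous*.

**Assumption 1.** The sequence $(Z_1,\dots,Z_t)$ is exchangeable.

Fix a rational $\alpha\in(0,1)$. Selection-conditional coverage (Jin and Ren, 2024) requires
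$$\mathbb P(V_t>\hat q\mid S_t=1)\le\alpha. \tag{1}$$
Its strong form (Sale and Ramdas, 2025) requires
$$m(h):=\mathbb P(V_t>\hat q\mid H=h)\le\alpha \tag{2}$$
for every history $h$ of positive probability that ends in a selection. We call a method *valid* if (2) holds for every rule and every exchangeable law. Both Sale and Ramdas (2025) and Zheng and Jin (2026) derive false coverage rate control from (2), under a further condition on the rule.

Zheng and Jin (2026) attain (1) and (2) by calibrating over the permutations that reproduce the conditioning event. To avoid enumerating $t!$ permutations, they sample uniformly. This is exactly valid, but it needs about $1/p$ draws to be informative when the event has probability $p$.

For (2), exponentially small $p$ is the ordinary case. Suppose $X_i$ is uniform on $\{0,1\}^t$ and $S_i$ is its $i$-th bit. Then a uniform permutation preserves $H$ with probability at most $e\,2^{-t}$.

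Zheng and Jin ask whether other sampling schemes can be used, and whether the trouble with rare selection is fundamental. We answer the computational side of these questions for all methods at once, including methods that inspect the code of the rule.

### 1.1 Our approach: reference sets as preimages

Once the unordered data are fixed, the rule is an efficiently computable map from orderings to histories. The PEMI reference set is a preimage under this map. This suggests that selective inference is related to inverting functions, but neither direction of the relation is immediate.

An inverter may fail, and it may favor some preimages in unknown ways. Coverage must nevertheless be exact for every history. We give the inverter only the history and a short hash of the observed ordering. We then use its list of answers only if the list contains the observed ordering. This check makes validity independent of how the inverter behaves.

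Conversely, a valid method need not find any other ordering, so hardness of computing PEMI does not imply hardness of inference. We instead use the fact that a non-vacuous answer is evidence that the history does not identify the test point. By designing rules whose decisions spell out a message, we turn this evidence into algorithms for hard problems.

### 1.2 Preview of results

Section 2 develops the two procedures. Section 3 states the following classification.

| Coverage | Comparison with full PEMI | Possible in polynomial time if and only if |
|---|---|---|
| Exact | Nearly the same set after every selection event | NP ⊆ BPP (Theorem 1) |
| Exact | Nearly the same set after typical histories | auxiliary-input one-way functions do not exist (Theorem 2) |
| Approximate | Nearly the same loss, at large effective sample size | SZK ⊆ BPP (Theorem 3) |

Theorem 1 also shows that the exponent in the $1/p$ cost of Monte Carlo PEMI is optimal under the strong exponential time hypothesis. Theorems 2 and 3 are the main results. They concern histories that the rule typically produces, and selection probabilities that are at least inverse polynomial. Theorem 3 shows that settling for asymptotic coverage on i.i.d. data does not remove the difficulty.

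### 1.3 Related work

The closest work is Zheng and Jin (2026), which extends Jin and Ren (2024), Bao et al. (2024) and Sale and Ramdas (2025) to arbitrary rules. Humbert et al. (2025) obtain approximate coverage given the past, under conditions that make the error function converge.

The factorial cost of conformal weights for general laws is emphasized by Prinster et al. (2024). Markov chain and importance sampling tests are valid at any budget (Besag and Clifford, 1989; Ramdas et al., 2023; Nair and Janson, 2023), but their informativeness depends on the sampler. Our lower bounds apply to all of them. Our first procedure follows the principle of conditioning on partial information described by Barber and Tibshirani (2025). Our second uses the dual quantile regression of Gibbs et al. (2025), with a kernel built from the selection rule.

Hardt and Ullman (2014) and Steinke and Ullman (2015) use one-way functions to show that answering many adaptive statistical queries is hard. Here there is one prediction, the rule is fully known, and the results are equivalences. To our knowledge, no such characterization was known for selective inference.

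Several tools come from complexity theory:

- Hashing a solution set into small cells is due to Valiant and Vazirani (1986). Bellare et al. (2000) use it for exact sampling with an error-free NP oracle. Impagliazzo and Luby (1989) obtain approximate sampling from an inverter.
- Our passage from decision to inversion follows Impagliazzo and Levin (1990) and Ben-David et al. (1992).
- Extracting a quadratic functional from entropies follows Berman et al. (2019).
- The secret-sharing device in Appendix A.7 is adapted from the ad hoc private summation protocols of Beimel et al. (2016).

## 2 General methods

### 2.1 Warm-up: PEMI as a posterior for the last point

Relabel the $t$ points uniformly at random, obtaining a list $D=((x_j,v_j))_{j\le t}$. Let $\sigma$ be the permutation that restores the observed order, so that $(X_i,V_i)=(x_{\sigma(i)},v_{\sigma(i)})$. By exchangeability, $\sigma$ is uniform given $D$. The test point has index $J=\sigma(t)$. A method knows $\sigma$ and all of $D$ except $v_J$.

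Encode permutations by the integers below $t!$, written with $n=\lceil\log_2t!\rceil$ bits, and let $u$ be the code of $\sigma$. For any code $u'$, write $G(u')$ for the history of that ordering and $J(u')$ for its last index. Put $G(u')=\bot$ for unused strings. The map $G$ depends on $D$ only through the covariates.

For a nonempty set $R$ of codes, let $w^R_j$ be the fraction of $u'\in R$ with $J(u')=j$. For a probability vector $w$ and $a\ge0$, define
$$q_a(w)=\min\Big\{q\in[0,1]:\ w_J\mathbf 1\{q<1\}+\sum_{j\ne J}w_j\mathbf 1\{v_j>q\}\le a\Big\}.$$
The event $v_J>q_\alpha(w)$ implies $\sum_jw_j\mathbf 1\{v_j\ge v_J\}\le\alpha$. This gives the usual conformal bound:
$$u\sim\mathrm{Unif}(R)\quad\Longrightarrow\quad \mathbb P\big(v_J>q_\alpha(w^R)\big)\le\alpha. \tag{3}$$

Full PEMI uses the reference set $\Omega=G^{-1}(H)$. From now on, write
$$w=w^\Omega,\qquad Q_a=q_a(w),\qquad \omega_t=w_J.$$
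Thus $w$ is the law of $J$ given $(D,H)$, and $Q_\alpha$ is the PEMI threshold. The reciprocal of the *self-weight* $\omega_t$ plays the role of an effective sample size. If all past scores are below one, PEMI is vacuous exactly when $\omega_t>\alpha$.

Conditioning on the history leaves a small self-weight at most times, whatever the rule.

**Proposition 1.** For every rule and every exchangeable sequence of length $T$,
$$\sum_{t=1}^T\log_2(1+t)\,\mathbb E[\omega_t]\le 2T.$$
In particular, $T^{-1}\sum_{t\le T}\mathbb E[\omega_t]=O(1/\log T)$.

The proof is in Appendix A.1. Calibration points therefore usually exist. The question is whether an efficient method can use them.

### 2.2 Model of computation

Covariates are bit strings, scores are rational, and the rule is given as a Boolean circuit. A method receives the circuit, $X_1,\dots,X_t$, $V_1,\dots,V_{t-1}$ and an accuracy parameter $\varepsilon\in(0,\alpha/2]$. It is *efficient* if it runs in randomized time polynomial in the input length and $1/\varepsilon$.

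Algorithms may draw uniform integers from any range. With fair coins, one uses rejection sampling and returns $\hat q=1$ if it fails. In our lower bounds the label equals the score, so no information is withheld from the method.

A threshold *$\varepsilon$-matches* PEMI if
$$Q_{\alpha+\varepsilon}\le\hat q\le Q_{\alpha-\varepsilon}.$$
We also use the loss
$$\mathrm{loss}(q,v)=\alpha q+(v-q)_+.$$
For absolute residuals this is a multiple of the interval score. Its expectation is minimized at the $(1-\alpha)$-quantile.

A *universal inverter* is a randomized algorithm with the following property. Given any circuit $f$, an error level $\xi$, and $f(x)$ for a uniform $x$, it finds a preimage with probability at least $1-\xi$, in time polynomial in the size of $f$ and $1/\xi$. By Yao's amplification, one exists exactly when auxiliary-input one-way functions, in the sense of Ostrovsky and Wigderson (1993), do not. Any ordinary one-way function rules it out.

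SZK is the class of promise problems with statistical zero-knowledge proofs. It contains graph isomorphism and quadratic residuosity. When comparing with it, we treat BPP as a class of promise problems. We use two published facts.

- **(F1)** Given a circuit and an integer $s$, it is in SZK to decide whether the entropy of its output on a uniform input is at least $s+1$ or at most $s-1$ (Goldreich et al., 1999).
- **(F2)** Every SZK problem has a polynomial-time map from instances of length $n$ to pairs of sampling circuits $(D_0,D_1)$. Their total variation distance is at least $1-2^{-n}$ on yes-instances and at most $2^{-n}$ on no-instances (Sahai and Vadhan, 2003).

### 2.3 Hash and decode: exact coverage from any solver

A *solver* is any randomized procedure that receives a circuit and a target value, and proposes a preimage or gives up. It could be a satisfiability heuristic with a step limit. Set $M=\lceil1296\,t/\varepsilon^4\rceil$, and let $b$ be the least integer with $2^b\ge1152\,M(n+1)^2/\varepsilon^4$.

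**Algorithm 1 (hash and decode).**

1. Draw a uniform $(n+b)\times n$ matrix over $\mathbb F_2$. Let $A_d$ consist of its first $d$ rows, and put $F_d(u')=(G(u'),A_du')$.
2. For each $d=0,\dots,n$ and $e\in\{0,1\}^b$, ask the solver for a preimage of $(H,A_du,e)$ under $F_{d+b}$. Let $R_d$ be the set of correct answers at level $d$.
3. Let $\kappa$ be the first $d$ with $|R_d|\le8M$.
4. If $\kappa$ exists and $u\in R_\kappa$, return $q_\alpha(w^{R_\kappa})$. Otherwise return $1$.

**Proposition 2.** Algorithm 1 is valid for every solver. Given $(D,H)$, it fails to $\varepsilon$-match PEMI with probability at most $2\varepsilon/3+4\xi/\varepsilon$, where
$$\xi=\sum_{d=0}^n\mathbb P\big(\text{the solver fails on }F_{d+b}\text{ at the target }F_{d+b}(u)\ \big|\ D,H\big).$$

The proof is in Appendix A.2. The idea is that every member of an accepted list would have produced the same list. The observed ordering is therefore uniform on it, however biased the solver is.

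### 2.4 Kernel calibration: approximate coverage from one matrix

Approximate validity does not require any preimages. Define
$$K=\mathbb E[S_t\,ww^\top\mid D],\qquad \pi=K\mathbf 1,$$
so that $\pi_j=\mathbb P(S_t=1,J=j\mid D)$. Suppose that the miscoverage is $\alpha+a_j$ whenever $j$ is the test point. Then the miscoverage given $(D,H)$ is $\alpha+\langle w,a\rangle$, and
$$\mathbb E[S_t\langle w,a\rangle^2\mid D]=a^\top Ka.$$
One quadratic form thus controls the error across exponentially many histories.

Fix $\lambda\ge1$ and put $\tau=\varepsilon/(10t\lambda^2)$. Suppose we can compute estimates from the relabelled covariates and fresh coins such that, with probability at least $1-\tau$ given $D$,
$$K+\tau I\preceq\hat K\preceq K+3\tau I,\qquad \tau\le\hat\pi_j-\pi_j\le3\tau\quad(j\le t). \tag{4}$$

**Algorithm 2 (kernel calibration).**

1. If $\hat K$ is not positive definite or some $\hat\pi_j\le0$, return $1$.
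2. Maximize $\sum_{j\ne J}\hat\pi_jv_ja_j-\frac\lambda2a^\top\hat Ka$ over $a\in[-\alpha,1-\alpha]^t$ with $a_J=1-\alpha$.
3. Return $\lambda(\hat Ka)_J/\hat\pi_J$, clipped to $[0,1]$.

Step 2 is a convex quadratic program, which can be solved exactly in polynomial time (Kozlov et al., 1979).

**Proposition 3.** For every rule and every exchangeable law with $\mathbb P(S_t=1)\ge\varepsilon$, Algorithm 2 satisfies
$$\mathbb E\big[(m(H)-\alpha)_+^2\mid S_t=1\big]\le 3/\lambda, \tag{5}$$
$$\mathbb E\big[\mathrm{loss}(\hat q,V_t)-\mathrm{loss}(Q_\alpha,V_t)\mid S_t=1\big]\le 1/\lambda+\lambda\,\mathbb E[\omega_t\mid S_t=1]. \tag{6}$$

The proof is in Appendix A.3. When the expected self-weight tends to zero, both bounds tend to zero for slowly growing $\lambda$.

## 3 Theoretical guarantees

In each theorem, (b) is a strong guarantee for all exchangeable laws and (c) is a weak guarantee for i.i.d. laws. Their equivalence means that an efficient method with the weak guarantee can be converted into one with the strong guarantee. Call a law *noiseless* if all scores are zero. Under such a law, $Q_\alpha=0$ whenever $\omega_t\le\alpha$.

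### 3.1 Exact coverage after rare selection

Call a rule *one-shot* if $S_1=\dots=S_{t-1}=0$. For these rules, (1) and (2) coincide.

**Theorem 1.** The following are equivalent.

(a) NP ⊆ BPP.

(b) There is an efficient valid method that $\varepsilon$-matches PEMI with probability at least $1-\varepsilon$ given $H=h$. This holds for every rule, exchangeable law and selecting history $h$ of positive probability.

(c) There is an efficient method for one-shot rules that satisfies (1) under all i.i.d. laws and, under noiseless i.i.d. laws, satisfies
$$\mathbb P(\hat q=1,\ \omega_t\le\alpha/2\mid S_t=1)\le\alpha(1-\alpha)/10. \tag{7}$$

Moreover, suppose a method as in (c) receives a number $p_0$, is required to satisfy (7) only when $\mathbb P(S_t=1)\ge p_0$, and runs in time $p_0^{-(1-\gamma)}$ times a polynomial, for some $\gamma\in(0,1)$. Then satisfiability of circuits with $n$ inputs is decidable in randomized time $2^{(1-\gamma)n}$ times a polynomial in the circuit size.

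The last conclusion contradicts the randomized strong exponential time hypothesis. Monte Carlo PEMI meets the same requirements with $O(1/p_0)$ permutations. Indeed, given selection, the fraction of selecting permutations is below $\eta p_0$ with probability at most $\eta$.

### 3.2 Exact coverage after typical histories

Theorem 1 relies on events that almost never occur. A user only needs informative sets after the histories that do occur.

**Theorem 2.** The following are equivalent.

(a) A universal inverter exists.

(b) There is an efficient valid method such that, for every rule and exchangeable law,
$$\mathbb P(S_t=1,\ \hat q\text{ does not }\varepsilon\text{-match PEMI})\le\varepsilon.$$

(c) There is an efficient method that, for every rule, satisfies (2) under all i.i.d. laws and, under noiseless i.i.d. laws, satisfies
$$\mathbb P(S_t=1,\ \hat q=1,\ \omega_t\le\alpha/2)\le\varepsilon. \tag{8}$$

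To see why (c) implies (a), consider a rule that announces a uniform string if one particular point will come last, and an output of a circuit $F$ if another will. A string outside the range of $F$ identifies the last point, so a valid method must be vacuous with probability at least $1-\alpha$. A string inside the range does not. An informative method therefore tests membership in the range, and hashing turns this test into an inverter.

### 3.3 Approximate coverage

The two lower bounds above use exact validity on discrete laws. The next one tolerates a constant coverage error. It also asks for small loss only when PEMI has a polynomially large effective sample size.

**Theorem 3.** Let $\delta=\alpha(1-\alpha)^2/200$. The following are equivalent.

(a) SZK ⊆ BPP.

(b) There is an efficient method, with running time also polynomial in $\lambda$, that satisfies (5) and (6) for every rule and every exchangeable law with $\mathbb P(S_t=1)\ge\varepsilon$.

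(c) There is an efficient method with the following two properties, for all large $t$, every rule and every i.i.d. law with $\mathbb P(S_t=1)\ge\varepsilon$:

- $\mathbb E[(m(H)-\alpha)_+\mid S_t=1]\le\delta$;
- if $\mathbb E[\omega_t\mid S_t=1]\le t^{-1/5}$, then $\mathbb E[\mathrm{loss}(\hat q,V_t)-\mathrm{loss}(Q_\alpha,V_t)\mid S_t=1]\le\delta$.

Here the hard rule uses two distributions to encode which individuals have already appeared. If the distributions are close, the history reveals almost nothing about those individuals, and PEMI is accurate. If they are far apart, the history and the population determine the test score, while the observed sample says nothing about it. A method satisfying (c) must behave differently in the two cases.

Appendix A.4 constructs the rule used in all three lower bounds. Appendices A.5–A.7 prove the theorems.

## 4 Discussion

Full PEMI gives exact coverage for every rule, and Proposition 1 shows that its self-weight is usually small. Under standard cryptographic assumptions, no efficient general method retains both validity and informativeness, even approximately. This remains true for a single fixed polynomial-time rule, since a circuit can be stored in a constant coordinate of the covariates and evaluated by the rule.

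The hard rules are artificial, and the theorems do not say that any rule in current use is hard. They show that efficient inference must use structure in the rule. They also identify two sufficient forms of structure: a solver for hashed preimages, or an estimate of $K$. The polynomials in Algorithm 1 are large, and we make no claim about its practical speed.

Two questions remain. First, the reduction in Theorem 2 uses (8) with inverse-polynomial $\varepsilon$, and we do not know whether a constant gap follows from an arbitrary one-way function. Second, our lower bounds apply to any class containing the covariate-dependent rules, but our upper bounds do not treat label-dependent rules. There the search over candidate labels is a further cost.

## References

Bao, Y., Huo, Y., Ren, H., and Zou, C. (2024). CAP: A general algorithm for online selective conformal prediction with FCR control. arXiv:2403.07728.

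Barber, R. F. and Tibshirani, R. J. (2025). Unifying different theories of conformal prediction. arXiv:2504.02292.

Beimel, A., Gabizon, A., Ishai, Y., and Kushilevitz, E. (2016). Distribution design. *ITCS*.

Bellare, M., Goldreich, O., and Petrank, E. (2000). Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*.

Ben-David, S., Chor, B., Goldreich, O., and Luby, M. (1992). On the theory of average case complexity. *JCSS*.

Berman, I., Degwekar, A., Rothblum, R. D., and Vasudevan, P. N. (2019). Statistical difference beyond the polarizing regime. *TCC*.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika*.

Gibbs, I., Cherian, J. J., and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *JRSS B*.

Goldreich, O., Sahai, A., and Vadhan, S. (1999). Can statistical zero knowledge be made non-interactive? *CRYPTO*.

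Hardt, M. and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.

Humbert, P., Gazin, U., Heller, R., and Roquain, E. (2025). Online selective conformal inference: adaptive scores, convergence rates and optimality. arXiv:2508.10336.

Impagliazzo, R. and Levin, L. (1990). No better ways to generate hard NP instances than picking uniformly at random. *FOCS*.

Impagliazzo, R. and Luby, M. (1989). One-way functions are essential for complexity based cryptography. *FOCS*.

Jin, Y. and Ren, Z. (2024). Confidence on the focal: Conformal prediction with selection-conditional coverage. arXiv:2403.03868.

Kozlov, M. K., Tarasov, S. P., and Khachiyan, L. G. (1979). Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*.

Nair, Y. and Janson, L. (2023). Randomization tests for adaptively collected data. arXiv:2301.05365.

Ostrovsky, R. and Wigderson, A. (1993). One-way functions are essential for non-trivial zero-knowledge. *ISTCS*.

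Prinster, D., Stanton, S., Liu, A., and Saria, S. (2024). Conformal validity guarantees exist for any data distribution (and how to find them). *ICML*.

Ramdas, A., Barber, R. F., Candès, E. J., and Tibshirani, R. J. (2023). Permutation tests using arbitrary permutation distributions. *Sankhya A*.

Sahai, A. and Vadhan, S. (2003). A complete problem for statistical zero knowledge. *JACM*.

Sale, Y. and Ramdas, A. (2025). Online selective conformal prediction: Errors and solutions. arXiv:2503.16809.

Steinke, T. and Ullman, J. (2015). Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*.

Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Zheng, M. and Jin, Y. (2026). Online selective conformal prediction with asymmetric rules: A permutation test approach. arXiv:2602.10018.

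## A Technical proofs

### A.1 Proof of Proposition 1

Relabel all $T$ points and condition on the resulting list. Let $\mathsf H$ denote entropy in bits, and let $H_t$ be the history at time $t$. Since $H_T$ has $T$ bits, the chain rule gives
$$\log_2T!-T\le\mathsf H(\sigma\mid H_T)\le\sum_{t=1}^T\mathsf H\big(\sigma(t)\mid\sigma(t+1),\dots,\sigma(T),H_t\big)=\sum_{t=1}^T\mathbb E\log_2\frac1{\omega_t}.$$
Hence $\sum_t\mathbb E\log_2(t\omega_t)\le T$.

Also, $\mathbb E[1/\omega_t]$ is the expected support size of $w$, which is at most $t$. Jensen's inequality gives $\mathbb E\log_2(1+1/(t\omega_t))\le1$. Adding the two bounds yields $\sum_t\mathbb E\log_2(1+t\omega_t)\le2T$.

By concavity, $\log_2(1+t\omega)\ge\omega\log_2(1+t)$ for $\omega\in[0,1]$. This proves the first claim. Splitting the sum at $\sqrt T$ gives the second. ∎

### A.2 Proof of Proposition 2

Condition on $(D,H)$, so that $u$ is uniform on $\Omega$. Let $\Omega_d=F_d^{-1}(F_d(u))$. Note that $R_d\subseteq\Omega_d$.

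**Validity.** Fix the matrix and the solver's coins for each pair $(d,e)$. Then $R_0,\dots,R_d$ are functions of $F_d(u)$. If $\kappa(u)=d$, every $u'\in R_d(u)$ therefore has $\kappa(u')=d$ and the same list.

It follows that the lists accepted in Step 4 partition the set of accepted codes. Given its list, $u$ is uniform on that list, and (3) applies. For all other codes the threshold is $1$, and there is no miscoverage.

**A short list usually contains $u$.** Condition on the matrix, the coins and $\Omega_d$. These determine $R_d$, and $u$ is uniform on $\Omega_d$. Let $s=|\Omega_d|$. The next $b$ hash bits split $\Omega_d$ into cells of sizes $s_e$.

Suppose that $|R_d|\le8M$ and $u\notin R_d$, although the solver succeeded on the cell of $u$. Then $u$ is an unreturned member of one of at most $8M$ successful cells. By Cauchy–Schwarz, this has conditional probability at most
$$\frac1s\sum_{e\text{ successful}}(s_e-1)\le\Big(\frac{8M}{s^2}\sum_es_e(s_e-1)\Big)^{1/2}.$$
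Given $(u,A_d)$, the expectation of $\sum_es_e(s_e-1)$ is $s(s-1)2^{-b}$. Applying Jensen's inequality and summing over $d$ gives
$$\mathbb P(\kappa\text{ exists},\ u\notin R_\kappa)\le\xi+(n+1)\sqrt{8M2^{-b}}\le\xi+\varepsilon^2/12=:\zeta.$$

Given the matrix, the coins, $\kappa$ and $\Omega_\kappa$, the code $u$ is uniform on $\Omega_\kappa$. So the missing fraction $\rho=1-|R_\kappa|/|\Omega_\kappa|$ satisfies $\mathbb E[\rho;\ \kappa\text{ exists}]\le\zeta$. Outside an event of probability $\zeta+3\zeta/\varepsilon\le4\zeta/\varepsilon$, the existence of $\kappa$ thus implies
$$u\in R_\kappa,\qquad \mathrm{TV}(w^{R_\kappa},w^{\Omega_\kappa})\le\rho\le\varepsilon/3. \tag{9}$$

**The stopping cell is representative.** Put $\mu_d=2^{-d}(|\Omega|-1)$. If $\mu_0\le2M$, then $\kappa=0$ and $\Omega_\kappa=\Omega$. Otherwise choose $d^*\le n$ with $M\le\mu_{d^*}<2M$.

Condition on $u$. Distinct nonzero vectors over $\mathbb F_2$ are pairwise linearly independent. Hence the events $\{u'\in\Omega_d\}$, for $u'\in\Omega\setminus\{u\}$, are pairwise independent and have probability $2^{-d}$.

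Let $N_{dj}$ count the codes in $\Omega_d\setminus\{u\}$ with last index $j$, and put $\Delta_d=\sum_j|N_{dj}-2^{-d}N_{0j}|$. Then
$$\mathbb E\Delta_d\le\sum_j\sqrt{2^{-d}N_{0j}}\le\sqrt{t\mu_d}.$$
By Markov's inequality and a geometric sum, $\Delta_d\le\varepsilon\mu_d/3$ for all $d\le d^*$, except with probability at most $(12/\varepsilon)\sqrt{t/M}\le\varepsilon/3$.

On this event $|\Omega_{d^*}|\le1+4M\le8M$, so $\kappa$ exists and $\kappa\le d^*$. For nonzero nonnegative vectors $x,y$, we have $\mathrm{TV}(x/\|x\|_1,y/\|y\|_1)\le\|x-y\|_1/\|y\|_1$. Restoring the code $u$ to the counts gives
$$\mathrm{TV}(w^{\Omega_\kappa},w)\le(\Delta_\kappa+1)/\mu_\kappa\le2\varepsilon/3.$$

Together with (9), this gives $\mathrm{TV}(w^{R_\kappa},w)\le\varepsilon$. The expression defining $q_a$ is the weight of a set of indices, so the output $\varepsilon$-matches PEMI. The total failure probability is at most $\varepsilon/3+4\zeta/\varepsilon=2\varepsilon/3+4\xi/\varepsilon$. ∎

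### A.3 Proof of Proposition 3

Condition on $D$ and on estimates satisfying (4). The ordering is still uniform. Put $p_D=\sum_j\pi_j$. Let $a^*$ be the unique maximizer of
$$\sum_j\hat\pi_jv_ja_j-\tfrac\lambda2a^\top\hat Ka\qquad\text{over }[-\alpha,1-\alpha]^t.$$
This program uses all the true scores, and $a^*$ does not depend on the ordering.

**Dependence on one coordinate.** For real $s$, let $\psi_j(s)$ be the maximum of $\sum_{i\ne j}\hat\pi_iv_ia_i-\frac\lambda2a^\top\hat Ka$ with $a_j=s$ and the other coordinates in $[-\alpha,1-\alpha]$. Call the maximizer $a^{j,s}$.

The function $\psi_j$ is concave. The function $\psi_j(s)+\frac\lambda2\hat K_{jj}s^2$ is a maximum of affine functions, so it is convex. Hence $\psi_j$ is differentiable, and its derivative is $\lambda\hat K_{jj}$-Lipschitz. By the envelope identity,
$$\theta_j(s):=-\psi_j'(s)/\hat\pi_j=\lambda(\hat Ka^{j,s})_j/\hat\pi_j.$$
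The function $\theta_j$ is nondecreasing. The algorithm returns $\theta_J(1-\alpha)$ after clipping. Put $\theta_j^*=\theta_j(a_j^*)=\lambda(\hat Ka^*)_j/\hat\pi_j$. Then
$$0\le\theta_j(1-\alpha)-\theta_j^*\le\lambda\hat K_{jj}/\hat\pi_j. \tag{10}$$
Optimality gives $a_j^*=1-\alpha$ if $v_j>\theta_j^*$, and $a_j^*=-\alpha$ if $v_j<\theta_j^*$.

**Coverage.** If $v_J>\hat q$, then $v_J>\theta_J^*$, so $a_J^*=1-\alpha$. Thus $\mathbf 1\{v_J>\hat q\}\le\alpha+a_J^*$. The miscoverage given $H$ is therefore at most $\alpha+\langle w,a^*\rangle$. Comparing $a^*$ with the feasible point $0$ gives
$$\mathbb E[S_t\langle w,a^*\rangle^2]=a^{*\top}Ka^*\le a^{*\top}\hat Ka^*\le2(p_D+3t\tau)/\lambda.$$
Now remove the conditioning by Jensen's inequality, adding $\tau$ for the failure of (4). With $p=\mathbb P(S_t=1)\ge\varepsilon$,
$$\mathbb E[S_t(m(H)-\alpha)_+^2]\le2(p+3t\tau)/\lambda+\tau\le3p/\lambda.$$
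This is (5).

**Loss.** Restore the conditioning. Let $\phi(x)=\max\{(1-\alpha)x,-\alpha x\}$, so that $\mathrm{loss}(q,v)=\phi(v-q)+\alpha v$. The optimality conditions give $\phi(v_j-\theta_j^*)=(v_j-\theta_j^*)a_j^*$. Hence
$$\sum_j\hat\pi_j\phi(v_j-\theta_j^*)=\sum_j\hat\pi_jv_ja_j^*-\lambda a^{*\top}\hat Ka^*. \tag{11}$$

Let $q^\circ$ be the least $q\in[0,1]$ with $\sum_jw_j\mathbf 1\{v_j>q\}\le\alpha$. It is a function of $(D,H)$. Using $|x|\le\lambda x^2+1/(4\lambda)$,
$$\begin{aligned}\sum_j\pi_jv_ja_j^*&=\mathbb E[S_t(v_J-q^\circ)a_J^*]+\mathbb E[S_tq^\circ\langle w,a^*\rangle]\\&\le\mathbb E[S_t\phi(v_J-q^\circ)]+\lambda a^{*\top}Ka^*+p_D/(4\lambda).\end{aligned} \tag{12}$$
We have $Q_\alpha\ge q^\circ$, with equality when $v_J>q^\circ$. Therefore $\phi(v_J-q^\circ)\le\phi(v_J-Q_\alpha)$.

The function $\phi$ is nonnegative and 1-Lipschitz, and clipping the threshold cannot increase it. Combining (4) and (10)–(12) gives
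$$\mathbb E[S_t\phi(v_J-\hat q)]\le\mathbb E[S_t\phi(v_J-Q_\alpha)]+\frac{p_D}{4\lambda}+\lambda\operatorname{tr}K+3t\tau(1+\lambda).$$
Finally, $\operatorname{tr}K=\mathbb E[S_t\sum_jw_j^2]=\mathbb E[S_t\omega_t]$. Remove the conditioning and add $\tau$ for the failure of (4). The terms in $\tau$ total at most $7t\lambda\tau\le0.7p/\lambda$. Dividing by $p$ proves (6). ∎

### A.4 The announcing rule

Fix integers $r,\ell\ge0$ and $k\ge2$, and take either $N=k=2$ or $N=k^2$. Put $t=2k(r+\ell+1)$ and $t_0=t-\ell-1$.

**Data.** The covariates are i.i.d. Each has a *key*, uniform on $[t^2]$, and an independent *tag*. The tag is $0$ with probability $1-k/t$, and is otherwise uniform on $[N]$. Define $U\in\{0,1\}^r$ by setting $U_i=1$ if point $2i-1$ has a smaller key than point $2i$. Let $E$ be the event that:

- all keys are distinct;
- exactly $k$ points have nonzero tags, and these tags are distinct;
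- one of these points is last, and the others are among the first $t_0$.

On $E$, let $I$ be the set of nonzero tags and $L$ the tag of the last point.

**Rule.** Let $C$ be a circuit that maps a subset of $[N]$ and a string in $\{0,1\}^r$ to a *message* in $\{0,1\}^\ell$ or to $\bot$. Suppose that the first $t_0$ points carry exactly $k-1$ nonzero tags, that these are distinct and form the set $A$, and that $C(A,U)\ne\bot$. Then the rule sets
$$(S_{t_0+1},\dots,S_{t-1})=C(A,U),\qquad S_t=\mathbf 1_E.$$
All other decisions are $0$. This is an online covariate-dependent rule of polynomial size.

When $N=k=2$, write $C(j,u)$ for the output when $L=j$. Put $n_j(z)=|\{u:C(j,u)=z\}|$, and let $h_z$ be the selecting history with message $z$.

**Lemma 4.**

(i) $\mathbb P(E)\ge1/(8t^2)$. Given $E$ and the unordered data, $(L,U)$ is uniform on $I\times\{0,1\}^r$.

(ii) Let $N=k=2$, and let all scores be zero. On $\{H=h_z\}$,
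$$\omega_t=n_L(z)/(n_1(z)+n_2(z)).$$
If $n_2(z)=0<n_1(z)$, then any method satisfying (2) for this rule under all i.i.d. laws has $\mathbb P(\hat q=1\mid H=h_z)\ge1-\alpha$.

*Proof.* (i) The number of nonzero tags is binomial with mode $k$, so it equals $k$ with probability at least $1/(t+1)$. Given this, the last tag is nonzero with probability $k/t$. The other $k-1$ then avoid the message positions with probability at least $1-(k-1)\ell/(t-1)\ge1/2$. The nonzero tags are distinct with probability at least $1/2$, and so are the keys. The product is at least $1/(8t^2)$.

For fixed unordered data, each value of $L$ corresponds to equally many orderings in $E$. Exchanging points $2i-1$ and $2i$ flips $U_i$ and preserves $E$ and $L$. This proves uniformity.

(ii) The formula for $\omega_t$ follows from (i). For the second claim, fix an unordered set $B$ of covariates compatible with $E$. Let $P_B$ be uniform on $B$, with score $1$ at the point tagged $1$ and score $0$ elsewhere.

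Draw i.i.d. data from $P_B$ and condition on $H=h_z$. Selection forces distinct keys, so the sample is uniform among the orderings of $B$ with this history. Since $n_2(z)=0$, the last score is $1$ and all earlier scores are $0$. By (2), $\hat q=1$ with probability at least $1-\alpha$.

The method's input has the same distribution as under the noiseless law, given $B$ and $H=h_z$. Averaging over $B$ completes the proof. ∎

For $N=k=2$, we can efficiently sample the data given $E$, $L=1$ and $U=u$. Draw distinct keys, put tag $1$ last, and place tag $2$ uniformly among the first $t_0$ positions. Then exchange the points within each pair as $u$ requires.

### A.5 Proof of Theorem 1

**(a) implies (b).** If NP ⊆ BPP, self-reduction and amplification give a polynomial-time solver that fails with probability at most $\varepsilon^2/(12(n+1))$ on every solvable input. Apply Proposition 2.

**(b) implies (c).** Take $\varepsilon=\alpha(1-\alpha)/10$. On noiseless data, $\omega_t\le\alpha/2$ implies $Q_{\alpha-\varepsilon}=0$, so an $\varepsilon$-match is not vacuous.

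**(c) implies (a).** Let $\varphi$ be a circuit with $n$ inputs. Add $c=\lceil\log_2(2/\alpha)\rceil$ unused inputs and put $r=n+c$. The number $W$ of satisfying assignments is now either $0$ or at least $2/\alpha$.

For each $B\in\{1,2,4,\dots,2^r\}$, use the announcing rule with $N=k=2$ and $\ell=0$. This rule is one-shot. Let $C(1,u)\ne\bot$ exactly when $u<B$ as an integer, and let $C(2,u)\ne\bot$ exactly when $\varphi(u)=1$. Under the noiseless law, we can estimate by simulation
$$\nu_B=\mathbb P(\hat q=1\mid S_t=1,L=1).$$

If $W=0$, Lemma 4 gives $\nu_B\ge1-\alpha$ for every $B$.

If $W>0$, some $B$ lies in $(\alpha W/4,\alpha W/2]$. For this $B$,
$$\mathbb P(L=1\mid S_t=1)=B/(B+W)\in[\alpha/5,\alpha/2],$$
and $\omega_t=B/(B+W)$ when $L=1$. Then (7) gives $\nu_B\le(1-\alpha)/2$. Estimating all the $\nu_B$ therefore decides satisfiability.

Each of these rules has $t=O(n)$ and $\mathbb P(S_t=1)\ge p_0:=2^{-r-4}t^{-2}$. The reduction makes polynomially many calls, which proves the final assertion. ∎

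### A.6 Proof of Theorem 2

**(a) implies (b).** Run Algorithm 1 with the universal inverter at error level $\varepsilon^2/(24(n+1))$. Given $D$, the circuits $F_d$ are independent of $u$. The code $u$ is uniform on at least half of $\{0,1\}^n$. Hence the quantity $\xi$ in Proposition 2 satisfies $\mathbb E\xi\le\varepsilon^2/12$. Averaging that proposition gives (b).

**(b) implies (c).** This follows as in Appendix A.5.

**(c) implies (a).** Fix an integer $c\ge3$ with $2^{-c}\le\alpha/2$.

*Step 1: a range test.* Let $F:\{0,1\}^n\to\{0,1\}^{n+c}$ be a circuit. Use the announcing rule with $N=k=2$, $r=\ell=n+c$, and
$$C(1,u)=u,\qquad C(2,u)=F(u_1,\dots,u_n).$$
Under the noiseless law, put $\nu(z)=\mathbb P(\hat q=1\mid E,L=1,U=z)$. We can estimate $\nu(z)$ by simulation for any given $z$.

If $z$ is outside the range of $F$, Lemma 4 gives $\nu(z)\ge1-\alpha$. If $z$ is in the range, then $n_1(z)=1$ and $n_2(z)\ge2^c$. In that case $\omega_t\le\alpha/2$ when $L=1$. By (8) and Lemma 4,
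$$\frac{2^{-r-1}}{8t^2}\sum_{z\in\mathrm{range}(F)}\nu(z)\le\varepsilon.$$

Call a point $z$ of the range *missed* if $\nu(z)>(1-\alpha)/2$. At most $\vartheta2^n$ points are missed, where
$$\vartheta=2^{c+5}t^2\varepsilon/(1-\alpha),\qquad t=O(n).$$
Repeated simulation gives a test, with exponentially small error, that rejects points outside the range and accepts points of the range that are not missed.

*Step 2: inversion.* Let $f:\{0,1\}^n\to\{0,1\}^{n'}$ be a circuit, and let $y$ be the target. For each $i\in\{2,\dots,n+2\}$, draw uniform linear maps
$$g:\mathbb F_2^n\to\mathbb F_2^i,\qquad g':\mathbb F_2^{n'+i}\to\mathbb F_2^{n+c-1}.$$
Define $\Phi(x)=g'(f(x),g(x))$, and $F^{(l)}(x)=(\Phi(x),x_l)$ for $l\le n$.

Draw $s$ uniformly from $\mathbb F_2^i$, and put $z=g'(y,s)$. Set $\hat x_l=1$ exactly when the range test for $F^{(l)}$ accepts $(z,1)$. Return $\hat x$ if $f(\hat x)=y$.

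Call $x$ *isolated* if no other input has the same value of $\Phi$. Call it *good* if it is isolated and none of the points $F^{(l)}(x)$ is missed. Suppose $s=g(x)$ for a good $x\in f^{-1}(y)$. If $x_l=1$, then $(z,1)$ is in the range of $F^{(l)}$ and is not missed. If $x_l=0$, then $(z,1)$ is outside that range. So $\hat x=x$ unless a test errs.

It remains to show that this happens often. Let $N_y=|f^{-1}(y)|$ and $i(y)=\lceil\log_2N_y\rceil+2$. For $i=i(y)$, a given preimage of $y$ fails to be isolated with probability at most
$$N_y2^{-i}+2^n2^{-(n+c-1)}\le1/2.$$

For fixed $(i,g,g')$, each $F^{(l)}$ is injective on isolated inputs. So at most $n\vartheta2^n$ inputs are isolated but not good. Let $B(y)$ be the probability that a uniform preimage of $y$ is isolated but not good, when $i=i(y)$. Summing over the $n+1$ values of $i$ gives $\mathbb E\,B(f(x))\le n(n+1)\vartheta$ for uniform $x$. Thus $B(y)\le1/4$, except with probability $4n(n+1)\vartheta$ over $y=f(x)$.

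For such $y$, the expected number of good preimages is at least $N_y/4$. They have distinct values of $g$, because they are isolated. Since $2^{i(y)}<8N_y$, the string $s$ equals one of these values with probability at least $1/32$.

Given an error level $\xi$, choose $\varepsilon$ so that $4n(n+1)\vartheta\le\xi/2$, and repeat the procedure $O(\log(2/\xi))$ times. This is a universal inverter. ∎

### A.7 Proof of Theorem 3

**(a) implies (b).** By Proposition 3, it suffices to compute estimates satisfying (4). Apply (F1) to many independent copies of a circuit. Under (a), this estimates the entropy of its output to any inverse-polynomial accuracy, with exponentially small failure probability.

Fix $A\subseteq[t]$ and a dyadic $\eta\le1/4$. Draw $u'$ uniformly from $\{0,1\}^n$. Let $B$ be a bit with mean $1/2+\eta$ if $G(u')$ is a selecting history and $J(u')\in A$, and with mean $1/2$ otherwise.

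Uniformly for $|x|\le1/4$, a bit with mean $1/2+x$ has entropy $\ln2-2x^2+O(x^4)$ in nats. Therefore
$$\mathsf H(B,G(u'))-\mathsf H(G(u'))=\ln2-2\eta^2\,\frac{t!}{2^n}\,\mathbf 1_A^\top K\mathbf 1_A+O(\eta^4).$$
Estimating both entropies within $\eta^4$ determines $\mathbf 1_A^\top K\mathbf 1_A$ within $O(\eta^2)$.

Sets of size one and two determine all entries of $K$. We thus obtain a symmetric $\tilde K$ with entrywise error at most $\tau/t$. Then $\hat K=\tilde K+2\tau I$ and $\hat\pi=\tilde K\mathbf 1+2\tau\mathbf 1$ satisfy (4).

**(b) implies (c).** Take $\lambda=3/\delta^2$. Apply Cauchy–Schwarz to (5), and let $t$ be large in (6).

**(c) implies (a).** Take a pair $(D_0,D_1)$ from (F2) for an instance of length $n$, which we may assume is large. Pad the circuits so that both have $r_0$ inputs and $\ell_0$ outputs. Put
$$k=\max\{n,2(r_0+\ell_0+1)\},\qquad N=k^2,\qquad r=Nr_0,\qquad\ell=N\ell_0.$$
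The announcing rule then has $k\le t\le k^4$. Write $\eta=N2^{-n}$. For large $n$, we have $\eta\le\min\{1/k,\delta/2\}$.

Split $U$ into $N$ blocks and use the message
$$C(A,U)=\big(D_{\mathbf 1\{i\in A\}}(U^{(i)})\big)_{i\le N}.$$

*A random population.* Let $\mathbb F$ be a prime field with $N<|\mathbb F|\le2N$. Put $\beta_0=\alpha(1-\alpha)/20$. Fix a subset $\mathbb F_1\subset\mathbb F$ of density $\beta\in[\beta_0,2\beta_0]$.

Draw a table $\Theta=(c_i,g_i)_{i\le N}$ with independent entries. Here $c_i$ is uniform on $\mathbb F$, and $g_i$ is a uniform polynomial of degree below $k$. A point with tag $i\ne0$ has score $\mathbf 1\{c_i\in\mathbb F_1\}$, and its covariate also contains the *payload*
$$\big(c_i+g_i(0),\ (g_j(i))_{j\ne i}\big).$$
Points with tag $0$ have zero score and zero payload. Each table defines an i.i.d. law.

On $E$, the payloads have two properties.

1. For $j\notin I$, they contain $k$ values of $g_j$, which determine $g_j(0)$. So they determine, by an efficient computation that does not use $\Theta$,
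$$\Sigma=\sum_{i\in I}(c_i+g_i(0))+\sum_{j\notin I}g_j(0)=\sum_{i\in I}c_i+\sum_{j\le N}g_j(0).$$
2. For $i\in I$, they contain only $k-1$ values of $g_i$, all at nonzero points. These are independent of $g_i(0)$. Hence, given the keys and tags, the payloads are independent of $(c_i)_{i\le N}$.

Change the last decision to $S_t=\mathbf 1_E\mathbf 1\{\Sigma=0\}$. The extra condition depends only on the unordered data, so $(L,U)$ remains uniform given selection and those data.

Let $\mathbb P^*$ be the joint law of the table, the data and the method's coins, given $S_t=1$. Averaged over tables, the selection probability is
$$\mathbb P(E)/|\mathbb F|\ge p_*:=1/(16Nt^2).$$
We can therefore sample from $\mathbb P^*$ efficiently by rejection. The decision $S_t$ is a function of the method's input. By property 2, under $\mathbb P^*$,
$$V_t\sim\mathrm{Bernoulli}(\beta),\ \text{independently of the method's input and coins.} \tag{13}$$

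Run the method with $\varepsilon=\delta p_*$. Tables whose selection probability is below $\varepsilon$ have total $\mathbb P^*$-probability at most $\delta$. The guarantees in (c) apply to every other table. We show that $\mathbb P^*(\hat q=1)$ separates the two cases.

*Case 1: the distributions are far apart.* There is a test that identifies which of $D_0,D_1$ produced a sample, with error at most $2^{-n}$. It need not be efficient. Applied to each block of the message, it recovers $I\setminus\{L\}$ from $H$, except with probability $\eta$.

Given this set and the table, the equation $\Sigma=0$ determines $c_L$. So there is a function $\tilde V$ of $(\Theta,H)$ with $\mathbb P^*(\tilde V\ne V_t)\le\eta$. The first guarantee in (c), applied table by table, gives
$$\mathbb P^*(\tilde V=1,\ V_t>\hat q)\le\alpha\,\mathbb P^*(\tilde V=1)+2\delta.$$
Using (13),
$$\beta\,\mathbb P^*(\hat q<1)=\mathbb P^*(V_t=1,\hat q<1)\le\alpha\beta+2\delta+2\eta\le\alpha\beta+3\delta.$$
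Since $\delta=\beta_0(1-\alpha)/10$, we obtain
$$\mathbb P^*(\hat q=1)\ge0.7(1-\alpha).$$

*Case 2: the distributions are close.* Condition on the table, the unordered data and selection. For each value of $L$, the message is within total variation $\eta$ of $D_0^{\otimes N}$. So any guess of $L$ from the message is correct with probability at most $1/k+\eta$.

A draw from $w$ is such a guess, and it is correct with probability $\mathbb E\omega_t$. Thus, for every table with positive selection probability and all large $n$,
$$\mathbb E[\omega_t\mid S_t=1]\le2/k\le t^{-1/5}.$$

The scores are binary, so $Q_\alpha\in\{0,1\}$, and $Q_\alpha=1$ requires $\omega_t+\sum_jw_jv_j>\alpha$. Also, $\mathbb E^*\sum_jw_jv_j=\mathbb E^*V_t=\beta$. Markov's inequality gives
$$\mathbb E^*\mathrm{loss}(Q_\alpha,V_t)\le\alpha\,\mathbb P^*(Q_\alpha=1)+\beta\le2/k+2\beta.$$
The loss lies in $[0,1]$, so the second guarantee in (c) yields, for large $n$,
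$$\alpha\,\mathbb P^*(\hat q=1)\le\mathbb E^*\mathrm{loss}(\hat q,V_t)\le2/k+2\beta+2\delta\le0.3\,\alpha(1-\alpha).$$
Hence $\mathbb P^*(\hat q=1)\le0.3(1-\alpha)$.

The two cases differ by a constant, so estimating $\mathbb P^*(\hat q=1)$ by simulation decides the instance in randomized polynomial time. Therefore SZK ⊆ BPP. ∎
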